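\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\nat}{\mathbb N}
\newcommand{\Feps}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\seek}{\mathsf{seek}}
\newcommand{\lr}{\mathtt{r}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\lo}{\mathtt{1}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\title{{\bf Strategy Logic for Synchronization Properties:\\ Exchanging Eventually and Always with Strategy Quantifiers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The logic CTL+Sync expresses synchronization by placing a temporal quantifier in front of a path quantifier. We carry out this exchange in one-goal strategy logic, over finite turn-based games with pure strategies. Each player is bound by one quantifier, and one operator Eventually or Always may stand anywhere among these quantifiers. We classify the model-checking problem for all such prefixes.

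Call the temporal quantifier \emph{trapped} if strategy quantifiers of the opposite polarity occur on both sides of it. If it is not trapped, the problem is in PSPACE. If it is trapped, the problem is EXPSPACE-complete when all strategy quantifiers have the same polarity, and undecidable otherwise. In particular, it is undecidable whether a controller can synchronize a nondeterministic system against an opponent, whichever of the two fixes a strategy first.

When the opponent goes first, decidability is recovered if no strongly connected component contains both a choice of the controller and a nondeterministic choice. The problem is then $\Feps$-complete, so no algorithm for it can be proved to terminate in Peano arithmetic.
\end{abstract}

\section{Introduction}

Many questions about open systems are questions about games, where some choices belong to a controller and others to its environment. Alternating-time temporal logic (ATL)~\cite{AHK02} and strategy logic~\cite{CHP10,MMPV14} are the standard languages for such questions. In both, strategies are chosen first, and temporal operators are then evaluated along the resulting path. Model-checking is decidable. It takes polynomial time if each player is quantified once and the goal is to reach or to avoid a set of states.

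Synchronization does not follow this order, as it asks for one moment at which all executions are in a good state. Chatterjee and Doyen~\cite{CD16} obtain it from CTL by exchanging two quantifiers: $\forall F q$ (every path has a position with $q$) becomes $F\forall q$ (at some position every path has $q$). Their logic CTL+Sync defines non-regular properties, yet it can be model-checked on finite structures~\cite{CD16} and on one-counter automata~\cite{AAB23}. They proposed to study the same exchange in ATL and strategy logic.

Two kinds of results are known for games. First, if the position is chosen before the strategies, reachability games become PSPACE-complete~\cite{Hol95,DMS19}. Second, several problems are solved for \emph{randomized} strategies. Sure synchronization in stochastic games is PSPACE-complete~\cite{Doy22}, and keeping positive probability in a target at every step of a Markov decision process is coNP-complete~\cite{DB22}. In these problems the player who opposes synchronization can take all moves at once, so it suffices to follow a set of states. The strategies of strategy logic are \emph{pure}. Two histories that end in the same state can then be continued differently, while a single history cannot, so the number of histories matters. We ask which exchanges remain decidable in this setting.

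\paragraph*{Contributions}
We answer this question for all prefixes that consist of one strategy quantifier per player and one operator $F$ or $G$, over finite turn-based games (Theorem~\ref{theo:main}). Count $F$ as existential and $G$ as universal, and call the operator \emph{trapped} if a strategy quantifier of the opposite polarity occurs on each side of it.

\begin{center}
\begin{tabular}{lll}
\hline
temporal operator & strategy quantifiers & model-checking \\
\hline
not trapped & arbitrary & in PSPACE \\
trapped & all of one polarity & EXPSPACE-complete \\
trapped & of both polarities & undecidable \\
\hline
\end{tabular}
\end{center}

The first row follows from known results, and the other two are new to our knowledge. The second row is the controller synthesis problem for the CTL+Sync formula $G\exists p$. Its upper bound adapts Rackoff's method~\cite{Rac78} to a population of histories that all move and multiply in parallel (Section~\ref{sec:expspace}).

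The third row comes down to the game in which a controller tries to enforce $F\forall q$ against an opponent, with a third player resolving nondeterminism (Section~\ref{sec:undec}). If the controller fixes a strategy first ($\exists\forall F\forall q$), different branches act as uninformed members of a team. We then use the cross-checking idea of Peterson and Reif~\cite{PR79} and Pnueli and Rosner~\cite{PR90}. If the opponent goes first ($\forall\exists F\forall q$), the game directly simulates only counters that may lose value. We construct a marking game that detects such losses.

This marking game makes the controller and the nondeterminism alternate unboundedly often, and we show that this is necessary. If no strongly connected component contains choices of both, then $\forall\exists F\forall q$ is decidable and $\Feps$-complete (Theorem~\ref{theo:layered}). Earlier problems of this complexity concern priority channel systems~\cite{HSS14} and nested counter systems~\cite{DT16}. Here the input is a finite graph, and the formula is fixed and has four quantifiers.

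\section{Strategy Logic + Synchronization}

A \emph{game} with $m$ players is a finite Kripke structure $K=\langle T,\Pi,\pi,R\rangle$ together with a partition $T=T_1\cup\dots\cup T_m$ of its states, where some parts may be empty. Here $\pi:T\to 2^\Pi$ labels the states by propositions, and every state $t$ has a nonempty set $R(t)$ of successors. A \emph{strategy} $\sigma_i$ of player~$i$ maps every finite path that ends in $T_i$ to a successor of its last state. A state $t$ and strategies $\sigma_1,\dots,\sigma_m$ determine an infinite path $t_0t_1\dots$ with $t_0=t$, called the \emph{outcome}.

\subsection{Syntax and semantics}

The formulas of SL+Sync are given by
$$\varphi ::= p \mid \lnot\varphi \mid \varphi\lor\varphi \mid \alpha F\beta\,\varphi \mid \alpha G\beta\,\varphi,$$
where $p\in\Pi$, and $\alpha,\beta\in\{\exists,\forall\}^*$ have total length $m$. For $\alpha=Q_1\dots Q_j$ and $\beta=Q_{j+1}\dots Q_m$, let $K,t\models\alpha G\beta\,\varphi$ if
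$$Q_1\sigma_1\cdots Q_j\sigma_j\ \ \forall k\geq 0\ \ Q_{j+1}\sigma_{j+1}\cdots Q_m\sigma_m:\quad K,t_k\models\varphi,$$
where $t_0t_1\dots$ is the outcome from $t$. The operator $F$ has $\exists k$ in place of $\forall k$. With one player we recover the operators $\forall F$, $F\forall$, $G\exists$, etc.\ of CTL+Sync. Negation swaps $F$ with $G$ and $\exists$ with $\forall$, so we state all results for $G$.

For example, let the initial state satisfy $p$ and lead to two disjoint cycles. One shows $p$ exactly at the odd positions of the path, and the other exactly at the even positions. If player~1 owns the initial state, then $G\exists\exists p$ holds and $\exists G\exists p$ does not. If player~2 owns it, then $\exists G\exists p$ holds and $\exists\exists Gp$ does not.

\begin{remark}\label{rmk:det}
Turn-based games with a safety or finite-horizon goal are determined, also after the strategies of some players have been fixed. Hence a sequence of strategy quantifiers followed by such a goal is true if and only if the existential players, as a coalition, win against the universal ones. In particular, the order of the quantifiers within $\beta$ is irrelevant.
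\end{remark}

\subsection{Model-checking}

The \emph{model-checking problem} for a formula $\varphi$ takes a game $K$ and a state $t_I$, and asks whether $K,t_I\models\varphi$.

\begin{theorem}\label{theo:main}
Let $\alpha,\beta\in\{\exists,\forall\}^*$, and consider the model-checking problem for $\alpha G\beta\,p$ over finite turn-based games with pure strategies.
\begin{enumerate}
\item If $\beta$ contains no $\exists$, the problem is in P.
\item If $\beta$ contains $\exists$ and $\alpha$ does not, the problem is coNP-complete when $\alpha\beta$ contains no $\forall$, and PSPACE-complete otherwise.
\item If both $\alpha$ and $\beta$ contain $\exists$, the problem is EXPSPACE-complete when $\alpha\beta$ contains no $\forall$, and undecidable otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $G$ commutes with an adjacent $\forall$. Adjacent players with the same quantifier can be merged. Lower bounds carry over to longer prefixes, by adding players who own no state.

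{\bf Case 1.} We move $G$ to the end and obtain a safety game by Remark~\ref{rmk:det}.

{\bf Case 2.} We move $G$ to the front. If there is no $\forall$, we obtain $G\exists p$, which is coNP-complete~\cite[Lemma~2]{CD16}. Otherwise, let $W_k$ be the set of states from which the existential players can force $p$ at position $k$. The formula says that $t_I\in W_k$ for all $k$. The set $W_{k+1}$ is computed from $W_k$ in polynomial time, so it suffices to test $k<2^{|T|}$, which takes polynomial space. The negation of the formula is the nonemptiness problem for one-letter alternating automata, which is PSPACE-hard~\cite{Hol95,DMS19}.

{\bf Case 3.} If there is no $\forall$, we obtain $\exists G\exists p$, which is EXPSPACE-complete by Lemma~\ref{lem:expspace}. Otherwise the prefix has one of the subsequences $\forall\exists G\exists$, $\exists\forall G\exists$, $\exists G\forall\exists$, $\exists G\exists\forall$. The first is undecidable by Lemma~\ref{lem:undec1}. The other three are equivalent up to renaming the players, and are undecidable by Lemma~\ref{lem:undec2}.
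\end{proof}

Nested formulas are evaluated bottom-up, so formulas without trapped operators can be model-checked in PSPACE. This covers the exchange of $F$ and $G$ in ATL, where a coalition and its complement are quantified as two blocks of opposite polarity.

\section{Covering Systems}\label{sec:cover}

We describe the games in our reductions by rewriting rules. A \emph{covering system} has finitely many \emph{symbols}, a finite set $C$ of \emph{channels}, and finitely many rules $s\step{D}\tau$. Here $s$ is a symbol, $D\subseteq C$, and $\tau$ is a term built from symbols with $\land$ and $\lor$. Terms are syntactic objects, so $s\lor s$ differs from $s$. Every symbol has the \emph{default rule} $s\step{\emptyset}\bot$, which we do not list, and the symbol $\bot$ has no other rule. We write $\top$ for a symbol with the rule $\top\step{C}\top$.

A \emph{run} from a term proceeds in rounds $0,1,\dots$ In each round a rule is chosen for every leaf, independently, and the leaf is replaced by the right-hand side. Channel $c$ is \emph{served} in the round if the term is true when exactly the leaves whose rule has $c\in D$ are true. A term \emph{covers} $E\subseteq\nat\times C$ if some run serves $c$ in round $n$ for all $(n,c)\in E$. Since the leaves evolve independently,
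\begin{equation}\label{eq:split}
\begin{array}{l}
\tau\land\tau' \text{ covers } E \iff \text{both } \tau \text{ and } \tau' \text{ cover } E,\\
\tau\lor\tau' \text{ covers } E \iff \tau \text{ covers some } E' \text{ and } \tau' \text{ covers } E\setminus E'.
\end{array}
\end{equation}
A term can be replaced by a fresh symbol that covers the same sets, with one rule for each way of playing the first round.

\begin{lemma}\label{lem:game}
From a covering system and a term $\tau$ we can construct in polynomial time a three-player game that satisfies $\exists G\forall\exists p$ if and only if $\tau$ covers $\nat\times C$. If $\land$ is not used, then player~2 owns no state.
\end{lemma}

\begin{proof}
Insert unary nodes so that all leaves of $\tau$ and of the right-hand sides have the same depth. The states are the symbols, the pairs of a rule and a channel, and the nodes of $\tau$ and of each right-hand side.

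The play starts at the root of $\tau$. It descends a term with player~2 choosing at $\land$ and player~3 at $\lor$, and a leaf leads to its symbol $s$. There player~1 chooses a rule $s\step{D}\tau'$. The play visits the pairs of this rule with each channel $c$ in a fixed order, and then enters $\tau'$. States without a specified owner belong to player~1. The proposition $p$ fails exactly in the pairs with $c\notin D$.

Strategies of player~1 correspond to runs. All plays visit the pairs for channel $c$ and round $n$ at the same position. Player~3 can force $p$ at that position if and only if $c$ is served in round $n$. At all other positions $p$ holds.
\end{proof}

A language $L\subseteq\Sigma^\omega$ is \emph{coverable} if there are a covering system, a term $\tau$ and a map $h:\Sigma\to 2^C$ such that $w\in L$ if and only if $\tau$ covers $h(w)=\{(n,c)\mid c\in h(w_n)\}$.

\begin{lemma}\label{lem:closure}
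If $L,L_1,L_2$ are coverable, then so are, effectively:
\begin{itemize}
\item[(a)] the set of words over $\{+,0,-\}$ in which no prefix has more $-$ than $+$;
\item[(b)] $L_1\cap L_2$ and $L_1\cup L_2$;
\item[(c)] the set of $w\in\Sigma^\omega$ such that a given nondeterministic finite automaton over $\Sigma\times\Gamma$ has an infinite run on $(w,v)$ for some $v\in L\subseteq\Gamma^\omega$;
\item[(d)] the set of words all of whose suffixes are in $L$.
\end{itemize}
The constructions for (a), intersection and (c) are polynomial and introduce no~$\land$. The others are at most exponential.
\end{lemma}

\begin{proof}
(a) Take two channels $c,d$ with $h(+)=\emptyset$, $h(0)=\{c\}$ and $h(-)=\{c,d\}$. Start from the symbol $s$, with the rules
$$s\step{\{c\}}s,\qquad s\step{\emptyset}s\lor u,\qquad u\step{\emptyset}u,\qquad u\step{\{d\}}\bot.$$
A copy of $u$ can be created only on $+$, and every $-$ consumes one.

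(b) Make the two systems disjoint, with channels $C_1,C_2$, and let $h(a)=h_1(a)\cup h_2(a)$. For the intersection take $\tau_1\lor\tau_2$. For the union, let $\top_i$ serve $C_i$ forever. Replace $\tau_1\lor\top_2$ and $\top_1\lor\tau_2$ by symbols, and take a fresh symbol with the rules of both.

(c) Add the letters of $\Sigma$ as new channels, and let $h'(a)=\{a\}\cup C$. For each transition from $q$ to $q'$ on $(a,b)$ add the rule $q\step{\{a\}\cup(C\setminus h(b))}q'$. Take the term $q_0\lor\tau$, where $q_0$ is the initial state. Only the left disjunct can serve the new channels, so it must follow a run on some pair $(w,v)$. What remains for $\tau$ to cover is exactly $h(v)$.

(d) Replace $\tau$ by a symbol $s$. Take a fresh symbol $s'$ with a rule $s'\step{D}s'\land\tau'$ for each rule $s\step{D}\tau'$. It starts a run of $s$ in every round, and takes the conjunction of these runs.
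\end{proof}

Applying (c) with a one-letter alphabet $\Sigma$ and then Lemma~\ref{lem:game}, we see that \emph{nonemptiness of coverable languages reduces to model-checking $\exists G\forall\exists p$}.

We will describe coverable languages by conditions on words. By Lemma~\ref{lem:closure} we may use the following.
\begin{itemize}
\item Regular safety conditions, conjunction and disjunction.
\item Guessing an additional track of labels. In particular we may guess a position within a factor that is known to be finite.
\item Requiring a condition for all suffixes that start at a position with a given label.
\item \emph{Comparisons}: for two disjoint factors of the current suffix, the number of selected positions in the later one is at most the number in the earlier one plus an integer constant. The factors and the positions are selected by a finite automaton.
\end{itemize}
For a comparison, the automaton in (c) writes $+$ at the selected positions of the earlier factor and $-$ at those of the later one, and handles the constant in its states. Note that comparisons bound a later quantity only from above.

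\section{Prefixes without Alternation of Strategies}\label{sec:expspace}

\begin{lemma}\label{lem:expspace}
The model-checking problem for $\exists G\exists p$ is EXPSPACE-complete.
\end{lemma}

\begin{proof}
{\bf Lower bound.} It is EXPSPACE-hard to decide whether a vector addition system with states, with unit updates and counters initially zero, has an infinite run~\cite{Lip76,Esp98}. Its infinite runs are defined by a regular safety condition and, for each counter, an instance of Lemma~\ref{lem:closure}(a). This gives a covering system of polynomial size without $\land$, and hence an instance of $\exists G\exists p$.

{\bf Upper bound.} A \emph{witness} is a tree of paths from $t_I$ in which every node of player~1 has at most one child, and every depth has a node satisfying $p$. The formula holds if and only if there is a witness. We may assume that $t_I$ lies on a cycle. For this, add a new initial state of player~1 that satisfies $p$, whose successors are the old initial state and a new state without $p$ that leads back to it. Let $n=|T|$.

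We show that if there is a witness, then there is one with at most $2^{2^{\poly(n)}}$ nodes at each depth. This suffices: a nondeterministic algorithm guesses, depth by depth, how many nodes are in each state and how many take each edge, and accepts when a vector of numbers repeats. It uses exponential space, and Savitch's theorem applies.

{\bf Schedules.} Let $L=n!$. Every state on a cycle has a closed path of length $L$. Cut the witness at all nodes whose depth is a multiple of $L$ and whose state lies on a cycle. Each \emph{piece} has such a node as its \emph{root}, and the next such nodes below it are its \emph{exits}. A state on no cycle occurs at most once on a path, so pieces have height at most $nL$.

The \emph{type} of a piece records the state of its root and the relative depths at which a non-exit node satisfies $p$. It also records, for each state $s$ and each $1\leq e\leq n$, the number of exits in state $s$ at relative depth $eL$. Let $Z=2^{2^{\poly(n)}}$ exceed $2^{nL}$, the number of types, and the size of every piece.

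A \emph{schedule} gives, for each \emph{round} $i\geq 0$, a finite multiset of pieces to be started at depth $iL$. It is \emph{covering} if these pieces have a non-exit node satisfying $p$ at every depth. The \emph{stock} of $s$ in round $i$ is the number of exits in state $s$ that arrive by depth $iL$, minus the number of pieces with root $s$ started before round $i$. The initial node counts as an exit. A state is \emph{supplied} in a round if its stock is at least the number of pieces started from it in that round.

The witness gives a covering schedule in which all states are always supplied. Conversely, such a schedule gives a witness, because an unused exit can wait on its closed path of length $L$.

{\bf Thinning.} We use thresholds $B_0\geq\dots\geq B_n=1$, fixed below. Let $I_0=\emptyset$ and $r_0=0$. Let $r_{j+1}\geq r_j$ be the first round in which some $s\notin I_j$ has stock at least $B_j$, and let $I_{j+1}=I_j\cup\{s\}$ for one such $s$. This ends with $r_{\ell+1}=\infty$ for some $\ell\leq n$. \emph{Phase} $j$ consists of the rounds $r_j\leq i<r_{j+1}$. In every round of phase $j$, keep $B_j$ pieces of each type that occurs more often, and remove the others. The schedule remains covering.

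Let $s\notin I_j$. No piece with root $s$ is removed in a phase $j'\leq j$, because the stock of $s$ is then below $B_{j'}$. If a piece with an exit in $s$ is removed in such a phase, then $B_{j'}$ such exits still arrive together. As the thresholds decrease, this arrival cannot occur before round $r_{j+1}$. Two facts follow.
\begin{itemize}
\item A state outside $I_j$ keeps its stocks in phases $0,\dots,j$. If it enters $I_{j+1}$, it still has stock at least $B_j$ when phase $j$ ends.
\item The pieces removed in phase $\ell$ have their root and all their exits in $I_\ell$.
\end{itemize}

{\bf Shortening the finite phases.} The \emph{view} of a round $i$ in phase $j$ records the effect of the pieces started before it. It consists of the depths from $iL$ on that they cover, relative to $iL$, and, for each $s\notin I_j$, the stock of $s$ and the number of their exits in $s$ due in each of the next $n$ rounds. After the first $n$ rounds of the phase, all these numbers are at most $Z^3B_j$. So the phase has at most $N_j=(ZB_j)^{O(n^2)}$ views.

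If two rounds $i<i'$ of phase $j$ have the same view, we can delete the rounds $i,\dots,i'-1$. The schedule remains covering, and the states outside $I_j$ keep their stocks in the remaining rounds. In this way we reduce each phase $j<\ell$ to at most $N_j$ rounds, and the first fact above is preserved.

{\bf The last phase.} Form a graph on the views of phase $\ell$. Each round gives a \emph{round edge} from its view to the next one, labelled by its thinned multiset. Each vertex also has a loop for every type whose root and exits are in $I_\ell$. The weight of an edge is the vector in $\mathbb Z^{I_\ell}$ that counts exits minus roots. Its entries are at most $Z^2B_\ell$ in absolute value.

By Dickson's lemma there are rounds $i<i'$ in phase $\ell$ with the same view such that, in the original schedule, each $s\in I_\ell$ has at least as many exits in stock or pending at $i'$ as at $i$. Using the loops for the removed pieces, we obtain a closed walk of nonnegative weight that contains a round edge.

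We shorten this walk as in~\cite{Rac78}. Cut it at one round edge and at the first visit of each vertex, and remove simple cycles from the resulting segments. This leaves a closed walk of length $O(N_\ell^2)$ through the same vertices. The removed cycles have $(ZB_\ell)^{O(n^3)}$ distinct weights, and their multiplicities solve at most $n$ linear inequalities stating that the total weight is nonnegative. A system of $n$ integer equations in $v$ unknowns, with entries bounded by $a$, has a solution in $\{0,\dots,v(na)^{2n+1}\}$ if it has one in $\nat$~\cite{Pap81}. Add slack variables, take such a solution, and reinsert cycles accordingly. We obtain a closed walk of length $(ZB_\ell)^{\poly(n)}$ that has nonnegative weight and contains a round edge.

Replace phase $\ell$ by a path of at most $N_\ell$ round edges to this walk, followed by the walk repeated forever. The pieces of the loops are added to the next round. The schedule is covering, and the states outside $I_\ell$ are supplied, since the loops do not involve them.

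{\bf Choice of the thresholds.} Let $P_j$ be the number of pieces now started in phase $j$, where for $j=\ell$ we count the initial path and $n+1$ periods. Then $P_j\leq(ZB_j)^{q(n)}$ for a polynomial $q$ that does not depend on the thresholds. Set $B_j=n(ZB_{j+1})^{q(n)}$, so that $B_j\geq P_{j+1}+\dots+P_\ell$.

For each $s\in I_\ell$, a period returns at least as many exits as it uses, and it does so within $n$ further periods. Hence a state that has stock $B_j$ when phase $j$ ends is supplied forever. For the same reason, in any interval of rounds the use of $s$ exceeds its arrivals by at most $P_0+\dots+P_\ell$. We can therefore discard waiting exits in $s$ beyond this number. Since $B_0=2^{2^{\poly(n)}}$, the resulting witness has the required width.
\end{proof}

\section{Prefixes with Alternation of Strategies}\label{sec:undec}

We consider the negations of the two formulas $\exists\forall F\forall q$ and $\forall\exists F\forall q$ from the introduction.

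\subsection{The controller goes first}

\begin{lemma}\label{lem:undec1}
The model-checking problem for $\forall\exists G\exists p$ is undecidable.
\end{lemma}

\begin{proof}
Consider a finite set $\Gamma$ of tiles with an initial tile $\gamma_0$ and a blank tile $\flat$, and relations $H_0,H_1\subseteq\Gamma^2$ such that $(\flat,\gamma)\in H_e$ if and only if $\gamma=\flat$. A \emph{solution} is a map $\nat^2\to\Gamma$ with $\gamma_0$ at the origin that respects $H_0$ on steps to the right and $H_1$ on steps upwards, and is blank at all but finitely many points. Existence of a solution is undecidable, by the usual encoding of a halting computation as a tiled rectangle~\cite{vEB97}.

We use a covering system without $\land$ in which some symbols are \emph{hostile} and have no default rule. In the game of Lemma~\ref{lem:game}, give the hostile symbols to player~1 and the other symbols to player~2. Then $\forall\exists G\exists p$ says that, against each strategy of player~1, player~2 can have all channels served forever.

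The channels are the triples $(i,e,\gamma)\in\{1,2\}\times\{0,1\}\times\Gamma$. The initial term is $[1,\gamma_0]\lor[2,\gamma_0]\lor\rho_0$, and consists of two \emph{walkers} and a \emph{referee}. In a walker, player~2 chooses a direction, and player~1 answers with a tile:
$$[i,\gamma]\step{\emptyset}[i,\gamma,e],\qquad [i,\gamma,e]\step{\{(i,e,\gamma')\}}[i,\gamma']\quad\text{for }(\gamma,\gamma')\in H_e.$$
The symbols $[i,\gamma,e]$ are hostile. If there is no suitable $\gamma'$, the walker is \emph{stuck}, and the only rule is $[i,\gamma,e]\step{C}\top$.

The referee has the rules $\rho_\delta\step{C}\rho'_\delta$ for $\delta\in\{-1,0,1\}$. For all $e_1,e_2$ with $\delta'=\delta+e_1-e_2\in\{-1,0,1\}$ and all $(\gamma_1,\gamma_2)\neq(\flat,\flat)$, the symbol $\rho'_\delta$ has a rule that serves all channels except $(1,e_1,\gamma_1)$ and $(2,e_2,\gamma_2)$. This rule leads to $\top$ if $\delta'=0$ and $\gamma_1\neq\gamma_2$, and to $\rho_{\delta'}$ otherwise.

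We show that there is a solution if and only if the formula fails. Given a solution, let player~1 follow it in both walkers. All channels are served only if the referee names the actual moves. Then $\delta'=0$ means that the walkers are at the same point, so $\top$ is never reached. Eventually both tiles are blank, and some channel is not served.

Conversely, fix a strategy of player~1 against which player~2 fails. Let $f_i(u)$ be the tile of walker $i$ after the directions $u\in\{0,1\}^*$. Player~2 can give the walkers any two words of equal length whose prefix sums differ by at most one, and let the referee name the actual moves. All channels are then served until both tiles are blank, and blank tiles stay blank. Since player~2 fails, three things hold:
\begin{itemize}
\item no walker is ever stuck;
\item $f_1(u_1)=f_2(u_2)$ for any two such words with the same sum;
\item along every infinite word the tiles become blank.
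\end{itemize}
By the second item $f_1=f_2$, and this function is invariant under swapping adjacent letters. It thus defines a map on $\nat^2$, which respects $H_0$ and $H_1$. The map is eventually blank on both axes, hence blank outside a rectangle.
\end{proof}

\subsection{The opponent goes first}

We need a coverable condition that bounds a later quantity from \emph{below}. We obtain one for words of a special shape. A \emph{cell} is a factor $\lc\lo^e$, and $e$ is its \emph{content}. A \emph{row} is a letter $\lr$ followed by cells, and a \emph{block} is a letter $\#$ followed by at least one row. All these factors are taken maximal. The \emph{rank} of a row is the number of rows after it in its block, and the rank of a cell is the number of cells after it in its row.

A block is a \emph{staircase of order $j$} if it has $j+1$ rows, the row of rank $m$ has $m$ cells, and the cell of rank $l$ in that row has content at most $m-1-l$. It is \emph{full} if all contents attain this bound. The full staircase of order $3$ is
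$$\#\ \ \lr\,\lc\,\lc\lo\,\lc\lo\lo\ \ \lr\,\lc\,\lc\lo\ \ \lr\,\lc\ \ \lr.$$

\begin{lemma}\label{lem:grow}
There is a coverable language $\mathit{Grow}$ with the following property. Let $w$ begin with a staircase of order $j\geq 1$ followed by a finite block. If $w\in\mathit{Grow}$, then the second block has at least $j+2$ rows. If the staircase is full, the converse holds as well.
\end{lemma}

The idea is a game on the ranks. A challenger names smaller and smaller ranks in the first block, and a prover answers by marking smaller and smaller ranks in the second. If the second block is long enough, the prover copies the challenger. Otherwise the prover has to start too low. The challenger then copies the prover, who runs out of ranks first.

\begin{proof}
{\bf The tests.} Let $M=\{J,A_0,A_1\}$. A \emph{mark} is a pair in $\nat\times M$, and a row carries the marks placed on its letter $\lr$. The rows of the second block other than its first row are called \emph{targets}. For $b\in\{0,1\}$, test $b$ is a condition on the marked suffix that starts just after the letter $\lc$ of a cell in the first block. If this cell has rank $l$ and content $e$, and its row has rank $m$, the test requires:
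\begin{itemize}
\item[(T1)] some later row of the first block carries $J$, has rank at most $l$, and is separated from the current row by at most $e$ rows;
\item[(T2)] for some $y<x\leq m$, a target of rank $x$ carries $A_{1-b}$ and a target of rank $y$ carries $A_b$.
\end{itemize}
The numbers $e$, $l$ and $m$ are counted in the rest of the cell, row and block, respectively. Once the three rows are guessed, each of these numbers bounds a count that is made later. So test $b$ is coverable over the alphabet $\Sigma\times 2^M$, where $\Sigma=\{\#,\lr,\lc,\lo\}$. Let $\tau_b$ and $h_b$ define it, in a system with channels $C'$ that is common to both tests. Adding marks never makes a test fail.

{\bf The system.} Extend the channels to the disjoint union $\Sigma\cup M\cup C'$, and let $h(a)=\{a\}\cup M\cup C'$. Add the following rules, for $z\in M$, $X\subseteq M$, $a\in\Sigma$ and $b\in\{0,1\}$, where $\top$ serves all the extended channels:
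\begin{align*}
&u_z\step{\emptyset}u_z, \qquad u_z\step{\{z\}}\bot, \qquad v_b\step{\{a\}\cup(M\setminus X)\cup(C'\setminus h_b(a,X))}v_b,\\
&\row_b\step{h(\lc)}\row_b\land\bigl(u_J\lor u_{A_b}\lor((v_b\lor\tau_b)\land\seek_{1-b})\bigr),\\
&\row_b\step{h(\lo)}\row_b, \qquad \row_b\step{h(\lr)}\top, \qquad \row_b\step{h(\#)}\top,\\
&\seek_b\step{h(a)}\seek_b \ \ (a\neq\#), \qquad \seek_b\step{h(\lr)\setminus\{J\}}\row_b,\\
&s_0\step{h(\#)}s_1, \qquad s_1\step{h(\lr)}u_{A_1}\lor\row_0.
\end{align*}
Let $\mathit{Grow}$ be the set of words $w$ such that $s_0$ covers $h(w)$.

Fix $w$ as in the statement. For a set $Y$ of marks, call a term \emph{good} at position $n$ for $Y$ if it covers the part of $h(w)\setminus Y$ from round $n$ on, shifted to start at $0$. From~\eqref{eq:split} we get the following.
\begin{itemize}
\item The term $u_z\lor\tau$ is good for $Y$ if and only if $\tau$ is good after adding one mark of kind $z$, at position $n$ or later.
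\item The term $v_b\lor\tau_b$ is good for $Y$ if and only if test $b$ holds for $Y$. Indeed, $v_b$ has to read $w$ together with a subset of $Y$, and $\tau_b$ has to cover the image of this marked word under $h_b$.
\item Within the first block, $\seek_b$ is good if and only if $\row_b$ is good just after some remaining letter $\lr$ of that block that carries $J$.
\end{itemize}
Write $W_b(m,Y)$ if $\row_b$ is good for $Y$ just after the letter $\lr$ of the row of rank $m$ in the first block. Then $W_b(m,Y)$ holds if and only if, for every cell of that row, one mark $J$ and one mark $A_b$ can be placed after its letter $\lc$ so that the enlarged set $Y'$ satisfies:
\begin{center}
test $b$ holds at the cell, and\\ $W_{1-b}(m',Y')$ holds for some row of rank $m'<m$ that carries $J$.
\end{center}
Moreover, $w\in\mathit{Grow}$ if and only if $W_0(j,Y)$ holds for some $Y$ that consists of one mark $A_1$.

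{\bf Long second block.} Let the staircase be full, and let the second block have at least $j+2$ rows. Then there are targets of all ranks $0,\dots,j$. We show by induction on $m\leq j$ that $W_b(m,Y)$ holds whenever the target of rank $m$ carries $A_{1-b}$. For the cell of rank $l$, put $J$ on the row of rank $l$ of the first block, and put $A_b$ on the target of rank $l$. Then (T1) holds because the content is $m-1-l$, and (T2) holds with $x=m$ and $y=l$. The induction hypothesis gives $W_{1-b}(l,Y')$. Taking $m=j$ shows $w\in\mathit{Grow}$.

{\bf Short second block.} Let the second block have at most $j+1$ rows, so that all targets have rank less than $j$. We show by induction on $m$ that $W_b(m,Y)$ fails under the following assumptions:
\begin{itemize}
\item[(i)] no row of rank less than $m$ in the first block carries $J$;
\item[(ii)] no target of rank less than $m$ carries $A_b$;
\item[(iii)] exactly one target of rank at most $m$ carries $A_{1-b}$, and its rank $f$ is less than $m$.
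\end{itemize}
Suppose that $W_b(m,Y)$ holds, and let $Y'$ be the set obtained for the cell of rank $f$. This cell has content at most $m-1-f$, so the row in (T1) has rank exactly $f$. By (i) it carries the new mark $J$, and no other row of rank less than $m$ carries $J$. Hence $W_{1-b}(f,Y')$ holds. In (T2) we have $x=f$ by (iii), so by (ii) the new mark $A_b$ is on a target of rank $y<f$. But then (i)--(iii) hold for $1-b$, $f$ and $Y'$, which contradicts the induction hypothesis.

If the initial mark $A_1$ is on a target, then (i)--(iii) hold for $b=0$ and $m=j$. If it is not, then (T2) fails at every cell of the first row, and there is such a cell because $j\geq 1$. Thus $w\notin\mathit{Grow}$.
\end{proof}

Lemma~\ref{lem:grow} assumes a staircase, but it also lets each staircase certify the next one.

\begin{lemma}\label{lem:undec2}
The model-checking problem for $\exists G\forall\exists p$ is undecidable.
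\end{lemma}

\begin{proof}
The following conditions are coverable.
\begin{enumerate}
\item The word is a sequence of blocks, the last of which may be infinite. The first block is the full staircase of order $1$.
\item In each row the first cell has content $0$, and the content grows by at most one from a cell to the next.
\item Within a block, each row has fewer cells than the previous one. The first row of a block has at most one more cell than the first row of the previous block.
\item Every suffix that starts with $\#$ is in $\mathit{Grow}$.
\end{enumerate}
The sequence of full staircases of orders $1,2,\dots$ satisfies them. Conversely, they force the $j$th block to be a staircase of order $j$. Assume this for $j$. By conditions 2 and 3 the next block is finite, and the numbers of cells in its rows decrease strictly from at most $j+1$. By Lemma~\ref{lem:grow} it has at least $j+2$ rows. So these numbers are $j+1,\dots,0$, and condition~2 gives the bounds on the contents.

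Now take a two-counter machine whose transitions change at most one counter, by one. Label each $\#$ by a transition and each $\lr$ by a colour in $\{0,1,2\}$. Let $x_a$ be the number of rows of colour $a$ in a block, and let $x'_a$ be this number in the next block. A regular safety condition checks that the transitions form a path from the initial control state, that $x_1=x_2=0$ in the first block, and that each transition is enabled for the counter values $x_1,x_2$. For a transition with effect $(d_1,d_2)$, let $d_0=1-d_1-d_2\geq 0$, and require
$$x'_a\leq x_a+d_a\qquad(a=0,1,2).$$
The number of rows grows by exactly one, so all three comparisons are equalities. The resulting coverable language is therefore nonempty if and only if the machine runs forever.
\end{proof}

\section{Layered Games}\label{sec:layered}

A three-player game is \emph{layered} if no strongly connected component contains both a state of player~2 and a state of player~3 that each have several successors. The games in Lemma~\ref{lem:undec1} are layered. Those in Lemma~\ref{lem:undec2} are not, because of the rule for $\row_b$ on the letter $\lc$.

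Let $\omega_0=1$ and $\omega_{k+1}=\omega^{\omega_k}$. We use the fast-growing functions $F_\xi$ and the fundamental sequences $\lambda(x)$ of~\cite{Sch16}, so that $F_{\varepsilon_0}(n)=F_{\omega_{n+1}}(n)$. The class $\Feps$ contains the problems decidable in time $F_{\varepsilon_0}(f(n))$ for some $f$ at a level below $\varepsilon_0$ of the fast-growing hierarchy, and hardness refers to reductions from these levels. Hard problems lie outside all these levels~\cite[Section~5]{Sch16}, which contain all functions provably total in Peano arithmetic~\cite{SW12}.

\begin{theorem}\label{theo:layered}
Over layered games, the model-checking problem for $\exists G\forall\exists p$, and dually for $\forall\exists F\forall q$, is decidable and $\Feps$-complete.
\end{theorem}

The two bounds are Lemma~\ref{lem:eps-upper} and Lemma~\ref{lem:eps-lower}. The upper bound uses the forward search of well-structured systems~\cite{FS01} and decompositions into ideals~\cite{FG09}.

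\begin{lemma}\label{lem:eps-upper}
Over layered games, the model-checking problem for $\exists G\forall\exists p$ is in $\Feps$.
\end{lemma}

\begin{proof}
{\bf The algorithm.} View the game as a covering system with one channel, which a state serves if it satisfies $p$. A state of player~1 rewrites to one of its successors, a state of player~2 to their conjunction, and a state of player~3 to their disjunction. The formula holds if and only if $t_I$ covers all rounds. The default rule never helps, and we ignore it.

Let $n=|T|$ and $d=n+1$. Let $X_0=T$, and let $X_{i+1}$ consist of the finite disjunctions (for even $i$) or conjunctions (for odd $i$) of members of $X_i$. In a layered game, the connective changes fewer than $n$ times along any branch of a reachable term. Up to associativity and unary connectives, all reachable terms are thus in $X_d$.

Define $\preceq$ as equality on $X_0$. For disjunctions, let $\tau\preceq\tau'$ if the disjuncts of $\tau$ map injectively to disjuncts of $\tau'$ that are $\preceq$-above them. For conjunctions, let $\tau\preceq\tau'$ if every conjunct of $\tau'$ is above some conjunct of $\tau$. By~\eqref{eq:split}, if $\tau\preceq\tau'$ then $\tau'$ covers every set that $\tau$ covers.

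Enumerate by increasing length the finite runs $\tau_0,\tau_1,\dots$ from $t_I$ that serve the channel in each round. Reject if there is no run of the current length. Accept if some run has $\tau_i\preceq\tau_j$ with $i<j$. In the latter case, if $\tau_i$ covers the first $k$ rounds, then so does $\tau_j$, and hence $\tau_i$ covers the first $k+j-i$ rounds. So $t_I$ covers arbitrarily many rounds, and by K\"onig's lemma it covers all of them.

The running time is elementary in $n$ and in the maximal length of a \emph{bad} run, that is, a run without such a pair $i<j$. We now bound this length.

{\bf Patterns.} Consider finite unordered trees of bounded height over a finite set of labels. Let $x\leq y$ if the roots have the same label and the children of $x$ map injectively to children of $y$ that are $\leq$-above them. A \emph{pattern} $\theta$ is a tree in which some non-root nodes are starred. The tree $\theta[k]$ is obtained by recursively replacing each starred subtree by $k$ copies. The \emph{ideal} of $\theta$ is $I(\theta)=\{x\mid x\leq\theta[k]\text{ for some }k\}$.

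Let $U$ be a set of trees of size at most $N$, and let $D(U)$ be the set of trees that are above no member of $U$. Assign a pattern $\theta_x$ to each tree $x$ by grouping its children according to their patterns. A pattern that occurs fewer than $N$ times keeps its multiplicity, and any other is kept once, with a star. Induction on the height shows that $x\in I(\theta_x)$, that $\theta_x[k]$ has pattern $\theta_x$ for $k\geq N$, and that trees with the same pattern are above the same trees of size at most $N$. Hence $D(U)$ is the union of the ideals of the patterns in $\Theta(U)=\{\theta_x\mid x\in D(U)\}$. The total size of $\Theta(U)$ has a primitive recursive bound in $N$, the height and the number of labels.

{\bf From terms to trees.} We code the members of $X_i$ by trees of height at most $i$, so that $\tau\preceq\tau'$ whenever the code of $\tau$ is below the code of $\tau'$. A state is coded by a labelled leaf. A disjunction is coded by a root with a fixed label, whose children are the codes of the disjuncts. For a conjunction, let $U$ be the set of codes of the conjuncts. The children of the root are then the patterns in $\Theta(U)$, with the stars read as part of the labels.

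Only the last case needs an argument. If the code for $U$ is below the code for $U'$, then each $\theta\in\Theta(U)$ is below some $\theta'\in\Theta(U')$, and so $\theta[k]\leq\theta'[k]$ for all $k$. Hence $D(U)\subseteq D(U')$, which means that every member of $U'$ is above a member of $U$.

A bad run with codes $x_0,x_1,\dots$ therefore gives a strictly decreasing sequence of sets $D_i=D(\{x_0,\dots,x_i\})$. Their descriptions have a primitive recursive size bound in $n$ and $i$.

{\bf From trees to ordinals.} By induction on the height bound, we define strictly monotone maps to ordinals, $o$ on ideals and $\hat o$ on finite unions of ideals. Let $\hat o(D)$ be the natural sum $\bigoplus\omega^{o(I)}$ over the maximal ideals $I$ of $D$. An ideal contained in a finite union of ideals is contained in one of them, so $\hat o$ is strictly monotone if $o$ is.

For a pattern $\theta$, let $D$ be the union of the ideals of its starred children. Let $J_1,\dots,J_m$ be those ideals of its unstarred children that are not contained in $D$. These data and the root label determine $I(\theta)$. Put
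$$o(I(\theta))=\Omega\cdot\hat o(D)+\bigoplus_{i\leq m}\omega^{o(J_i)},$$
where $\Omega$ is the least $\omega_k$ above all possible values of the last sum for this height bound.

To see that $o$ is well defined and strictly monotone, let $I(\theta)\subseteq I(\theta')$, and embed $\theta[k]$ into an instance of $\theta'$ for each large $k$. Some copy of each starred child must go to a copy of a starred child, so $D\subseteq D'$. If $D=D'$, the children for $J_1,\dots,J_m$ must go to children for the $J'_i$. One injection occurs for infinitely many $k$, and it maps each $J_i$ to an ideal that contains it. So the ordinal for $\theta$ is at most that for $\theta'$, with equality only if the data coincide.

The ordinals $\hat o(D_i)$ thus decrease strictly and lie below $\omega_{O(n)}$. The coefficients of their Cantor normal forms have a primitive recursive bound in $n$ and $i$. Choose a strictly increasing primitive recursive $g$ with $g(x)>x$, and a number $n_0$ primitive recursive in $n$, such that $\hat o(D_i)<\omega_{n_0+2}$ and the coefficients are at most $g^i(n_0)$. By the length function theorem for ordinals~\cite{Sch14}, a decreasing sequence with these two properties has length at most $F_{g,\varepsilon_0}(n_0)$. Here $F_{g,\xi}$ is the fast-growing hierarchy with base function $g$. Time elementary in this bound stays within $\Feps$~\cite[Corollary~4.3 and Lemma~4.6]{Sch16}.
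\end{proof}

\begin{lemma}\label{lem:eps-lower}
Over layered games, the model-checking problem for $\exists G\forall\exists p$ is $\Feps$-hard.
\end{lemma}

\begin{proof}
We use only the constructions of Lemma~\ref{lem:closure}. The only connectives that they put on a cycle are the $\lor$ in (a) and the outermost $\land$ in (d). No construction adds rules to an existing symbol, so these lie in different components, and the games are layered.

It is $\Feps$-hard to decide whether a deterministic counter machine of size $n$ halts, given that the sum of its counters stays at most $F_{\varepsilon_0}(n)$~\cite[Section~2.3.2]{Sch16}. We construct a coverable language that is nonempty if and only if the machine halts. Its words have a finite first part, which can be made very long, and a second part that simulates the machine.

{\bf Comparing ordinals.} Consider ordered trees $x=(x_1,\dots,x_m)$ of height at most $k=n+3$. Define
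$$e_i(x)=\min_{j\leq i}\val(x_j),\qquad \val(x)=\omega^{e_1(x)}+\dots+\omega^{e_m(x)}.$$
A tree is \emph{normal} if at every node the values of the children are non-increasing. Normal trees are Cantor normal forms. For $y=(y_1,\dots,y_{m'})$, with $j$ ranging over $1,\dots,m'$, define recursively:
\begin{itemize}
\item $y\sqsubseteq x$ if $m'\leq m$, and for every $i\leq m$ there is $j\leq i$ with $y_j\sqsubseteq x_i$.
\item $y\sqsubset x$ if there is $1\leq r\leq m$ with two properties. First, for every $i<r$ there is $j\leq i$ with $y_j\sqsubseteq x_i$. Second, either $m'<r$, or there is $j\leq r$ with $y_j\sqsubset x_i$ for all $i\leq r$.
\end{itemize}
By induction, $y\sqsubseteq x$ gives $e_i(y)\leq e_i(x)$ for all $i\leq m'$, and hence $\val(y)\leq\val(x)$. Likewise, $y\sqsubset x$ gives $e_i(y)\leq e_i(x)$ for $i\leq\min(r-1,m')$, and either $m'<r$ or $e_r(y)<e_r(x)$. So $y\sqsubset x$ implies $\val(y)<\val(x)$, for arbitrary trees.

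For normal trees the converse holds. Take for $r$ the first index at which they differ. For $i<r$ choose $j=i$, using that $\sqsubseteq$ is reflexive. If $m'\geq r$, then $\val(y_r)<\val(x_i)$ for all $i\leq r$, and induction applies with $j=r$.

Write trees with brackets, listing the children in the order $x_m,\dots,x_1$. A finite automaton can parse trees of height at most $k$. Consider a suffix that starts with a tree $x$, and in which a later tree $y$ is marked. We claim, by induction on the height, that $y\sqsubseteq x$ and $y\sqsubset x$ are coverable conditions.

Label the children of $x$ and $y$ on an additional track. The indices $r$ and $j$ are guessed as marked children. A quantification over $i$ is a condition on all suffixes that start at suitable children of $x$. The index of a child is one plus the number of siblings written after it. Hence $j\leq i$ is a comparison in the suffix that starts at $x_i$, and $m'\leq m$, $m'<r$ and $j\leq r$ are comparisons too. The recursive conditions concern the suffix starting at $x_i$ with $y_j$ marked. This proves the claim.

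{\bf The first part.} It is a sequence of segments, each consisting of a tree followed by padding. The first segment has length at most a constant $B$. Every other segment is at most twice as long as the previous one, which is a comparison that counts every second letter. Its tree must be $\sqsubset$-below the previous tree. All segments are then finite, and there are finitely many of them because the values decrease.

To obtain a long first part, start from $(\omega_{n+2},n)$ and apply the steps $(\xi+1,x)\to(\xi,x+1)$ and, for limits, $(\lambda,x)\to(\lambda(x),x)$. This is the Hardy computation, which ends in $(0,F_{\varepsilon_0}(n))$~\cite{Sch14}. So it has $N\geq F_{\varepsilon_0}(n)-n$ steps. After $i$ steps the normal tree of the ordinal has height at most $k$ and degree at most $(n+i+1)^2$. For a suitable $B$, elementary in $n$, it therefore fits into a segment of length $2^iB$, and the last segment can have length $2^NB$.

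If the machine halts, it does so within $n(F_{\varepsilon_0}(n)+1)^n\leq n(N+n+1)^n$ steps. We take $B$ large enough, still elementary in $n$, that $2^NB$ is at least twice this number.

{\bf The second part.} We follow an idea of Mayr for lossy counter machines~\cite{May03}. Add to the machine a clock counter that every transition increments. The second part is an infinite sequence of segments, each consisting of a transition followed by coloured letters. There is one colour for each counter, and a reserve colour $0$.

As in Lemma~\ref{lem:undec2}, we check the control states and guards, and require $x'_a\leq x_a+d_a$ for each colour, now with $d_0=-\sum_{a\neq 0}d_a$. A \emph{restart} is a segment in the initial control state that uses only colour $0$ and is not longer than its predecessor. The second part begins with a restart, whose number of coloured letters is bounded by the length of the last segment of the first part. After a halting transition we require a restart in place of an ordinary step.

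In every word of the language, the lengths of these segments are non-increasing, and hence eventually constant. From then on all ordinary steps are exact. The clock is bounded by the length, so there are infinitely many restarts. Between two late restarts lies a correct halting run. Conversely, if the machine halts, a reserve of $2^NB$ letters suffices to repeat its run forever.

The construction nests $O(n)$ operations of Lemma~\ref{lem:closure}, so the reduction is primitive recursive.
\end{proof}

\section{Conclusion}

With one Eventually or Always goal and pure strategies, the cost of a quantifier exchange in turn-based games can be read off the prefix. The exchanges that arise in ATL stay in PSPACE. A trapped operator makes the number of histories matter, which costs exponential space, and one further player of the other polarity makes the problem undecidable.

We have not treated the exchange of Until, of $GF$ and $FG$, or of Boolean combinations of goals. It would be interesting to know whether $\exists G\exists$ remains decidable when $G$ is replaced by these operators. Another question is how the complexity of layered games depends on the number of alternations between players~2 and~3.

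\end{document}
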